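# Differentially Private Prediction with Kernels at Near-Optimal Rates

Claude

*Autonomous unpublished manuscript*

## Abstract

We study private prediction with a regularized kernel learner when each of $T$ test points may depend on the earlier predictions. With $n$ training points, Jain & Thakurta (2013) obtained $(\epsilon,\delta)$-differential privacy and error $O(\sqrt{\log T/(\epsilon n)}\,\log^2(1/\delta))$. We give a polynomial-time algorithm that works for every bounded kernel and allows $\delta=0$. Under pure privacy its error is $O(\sqrt{\log T/(\epsilon n)})$, and we show that this is optimal up to a constant. For $\delta>0$ its error is $O(J\sqrt{\log T\log(1/\delta)}/(\epsilon n))$, where $J=O(\log n)$ is explicit and does not grow with $T$ or the dimension. We prove a lower bound of the same form with $\sqrt J$ in place of $J$. In particular, adaptively chosen test points are strictly harder than fixed ones.

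## 1. Introduction

A kernel predictor is a weighted sum over its own training points, so publishing it exposes the data. Jain & Thakurta (2013) proposed leaving the predictor with a trusted learner, who answers test points one at a time and keeps the whole exchange differentially private. Their main result for this interactive model (their Theorem 3) bounds the error of all $T$ predictions by $O(\sqrt{\log T/(\epsilon n)}\,\log^2(1/\delta))$ in any dimension. In this section we treat the failure probability and the loss, kernel and regularization parameters as constants.

When $\delta>0$ and the test points are fixed in advance, one can do much better. Adding a Gaussian process to the predictor (Hall et al., 2013) gives error $O(\sqrt{\log T\log(1/\delta)}/(\epsilon n))$. However, an adaptive user can learn that noise and then pick a test point aligned with it. Nikolov & Tang (2026) recently showed how to withstand such users at a polylogarithmic cost when $\delta>0$.

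In this work we ask how much adaptivity really costs, and what can be achieved when $\delta=0$. Our approach is to keep several hidden noisy copies of the predictor. Each copy is used only to correct the mistakes that the user can provoke in the previous one. A copy that makes few corrections reveals little about its noise, so the next copy makes fewer still.

### 1.1. Contributions

The upper bounds below are stated for $T\ge n$, and the lower bounds for $T\ge n^3$ and $\delta\le n^{-2}$. All rates are capped at a constant.

**Pure privacy:** We obtain error $O(\sqrt{\log T/(\epsilon n)})$ with $\delta=0$, together with a matching lower bound. The method of Jain and Thakurta, run with basic composition, gives only $(\log T/(\epsilon n))^{1/3}$. We know of no better earlier bound for this setting.

**Approximate privacy:** The same algorithm has error $O(J\sqrt{\log T\log(1/\delta)}/(\epsilon n))$, where $1\le J=O(\log n)$. Thus it retains the $\sqrt{\log T}$ dependence of the non-adaptive problem, even for exponentially large $T$. A variant covers every $T\ge2$ and needs no bound on the norm of the predictor.

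**Lower bound:** When $\log(1/\delta)\lesssim\epsilon n$, every algorithm has error $\Omega(\sqrt{J\log T\log(1/\delta)}/(\epsilon n))$. For constant $\epsilon$ and polynomial $T$ and $1/\delta$, this exceeds the non-adaptive rate by a factor $\sqrt{\log n}$.

We do not close the remaining factor $\sqrt J$ for $\delta>0$, and we have not optimized constants.

## 2. Related work

The algorithm of Jain & Thakurta (2013) is a kernel form of the iterative database construction of Gupta et al. (2012). We use the same additive updates and quadratic potential. Our noise is the Gaussian process of Hall et al. (2013).

The closest work is that of Nikolov & Tang (2026). They answer adaptive inner product queries on a vector of bounded Euclidean sensitivity, which includes our problem. The use of layers with geometrically shrinking workloads appears there first. Their layers are orthogonal subspaces, and their privacy proof charges individual threshold tests, in the style of the sparse vector technique. Our layers are independent noisy copies of the whole predictor, and privacy is paid once per copy. This is the source of our $\sqrt{\log T}$ dependence.

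Their polylogarithmic guarantee requires $\delta>0$. We do not compare logarithmic exponents with it term by term, but in the range of Theorem 5 no algorithm can improve on ours by more than $O(\sqrt J)$. Their lower bound separates online from offline queries. Ours separates adaptive from non-adaptive online queries, a comparison raised for linear queries by Bun et al. (2017).

Square-root rates under pure privacy are known for *offline* statistical queries on a finite universe. See Nikolov (2023) for mean squared error, and Fitzsimons (2026) and Zou (2026) for maximum error. Zou also perturbs the input before running an iterative method. Here the queries are adaptive, the dimension is unbounded, and the predictor is a nonlinear function of the data.

Several other ideas are borrowed. Removing $\delta$ by mixing with a uniform output is folklore (see Balcer & Vadhan, 2017; Lin et al., 2025); we apply it to each layer separately. That a holdout stays useful while it rarely raises an alarm is due to Dwork et al. (2015) and Blum & Hardt (2015). Lemma 9 refines their description-length argument, using a change of measure of the kind studied by Esposito et al. (2021). Our lower bound is a fingerprinting argument (Bun et al., 2014) with the record duplication of Steinke & Ullman (2015). Its new element is a nested sequence of adaptively chosen subspaces. For $\delta=0$ only one subspace is needed, and the bound is of the familiar packing type (Hardt & Talwar, 2010).

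## 3. Preliminaries

**Privacy:** A *user* is a possibly randomized rule that chooses each test point from the earlier predictions. Its *view* consists of its coins and those predictions. Two datasets of size $n$ are *neighbors* if they differ in one record.

**Definition 1** (Differential privacy; Dwork et al., 2006). *An interactive learner is $(\epsilon,\delta)$-differentially private if, for every user, all neighbors $\mathcal G,\mathcal G'$ and every event $\mathcal O$ on views,*
$$\Pr_{\mathcal G}[\mathcal O]\le e^\epsilon\Pr_{\mathcal G'}[\mathcal O]+\delta .$$

**Kernel Methods and Gaussian Noise:** The kernel is $K(x,x')=\langle\phi(x),\phi(x')\rangle$, where $\phi$ maps into a Hilbert space $\mathcal H$ and $\|\phi(x)\|\le R$. The loss $\ell(a;y)$ is convex and $L$-Lipschitz in $a$.

*Gaussian noise $g$ of variance $v$* is the centered Gaussian process $q\mapsto\langle q,g\rangle$ on $\mathcal H$ with covariance $v\langle q,q'\rangle$. On any finite-dimensional subspace it is an $\mathcal N(0,vI)$ vector. It can be sampled online from kernel values: apply Gram–Schmidt to the arriving vectors and draw one Gaussian for each new direction.

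We write $\sigma(u)=1/(1+e^{-u})$ and $x_+=\max\{x,0\}$.

## 4. Problem Formulation

Given $\mathcal G=\{(x_i,y_i)\}_{i\le n}$, the learner computes
$$w^*=\arg\min_{w\in\mathcal H}\ \frac1n\sum_{i=1}^n\ell(\langle w,\phi(x_i)\rangle;y_i)+\frac\lambda2\|w\|^2. \tag{1}$$
Changing one record moves $w^*$ by at most $\Delta=2LR/(\lambda n)$ (Jain & Thakurta, 2013, Eq. 3). The optimality condition gives $\|w^*\|\le LR/\lambda$.

Fix a public bound $0<C\le LR/\lambda$. Privacy is required for all datasets. Accuracy is required for every dataset with $\|w^*\|\le C$ and every user, including one tailored to that dataset. For test points $z_t$ and predictions $\hat y_t$, the error is
$$\mathrm{err}=\max_{t\le T}\,|\hat y_t-\langle w^*,\phi(z_t)\rangle| .$$

Throughout, $0<\epsilon\le1$, $0\le\delta\le1/e$, $T\ge2$, and $\beta\in(0,1/2]$ is the failure probability. With $\ln(1/0)=\infty$, define
$$N=\frac{\epsilon C}{\Delta},\quad \Gamma=\ln\frac T\beta,\quad \Lambda=\min\Big\{\ln\frac1\delta,\,N\Big\},\quad J=\ln\Big(e+\frac{N^2}{\Lambda(\Lambda+\Gamma)}\Big). \tag{2}$$
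The quantity $N\le\epsilon n/2$ is an effective sample size. If $\delta=0$, then $\Lambda=N$ and $J<2$.

## 5. Interactive Model

**Main Algorithmic Idea:** Let $w$ be a rescaling of $w^*$. Layer $j$ holds a hidden copy $w+g_j$ and a public correction $h_j$. It *fires*, and updates $h_j$, when $h_1+\dots+h_j$ disagrees with its copy on the current test point. Predictions are made from the corrections alone.

Thresholds increase with $j$, so in effect layer $j$ learns only the part of $g_j-g_{j-1}$ that the earlier firings have exposed. With deterministic thresholds, one firing could expose $\log T$ bits. We use logistic thresholds instead, which reduce this to the order of the noise variance. The layers can then be spaced more closely, and the number of firings still falls geometrically.

The upper layers therefore have few possible histories, which lets us make them purely private. Let $\mathcal R_j$ be the set of binary strings of length $S=2T^2$ with at most $B_j+1$ ones, where $B_j$ is the firing budget defined below. A *blind* layer ignores the data. It reads its successive test outcomes from one uniformly random string in $\mathcal R_j$.

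---

**Algorithm 1** Cascaded Private Prediction

**Require:** the solution $w^*$ of (1), the kernel, and the parameters in (2).

1. Set $b=5\Gamma$. Set $k=0$ if $\Lambda=N$, and $k=\lceil J\rceil$ otherwise. Set
$$D=\frac{N}{40(k+1)}\sqrt{\frac b\Lambda},\qquad\theta=\frac DC,\qquad w=\theta w^*.$$
2. If $D\le b$, predict $0$ on every test point and stop.
3. Set $v_0=b$ and $B_0=D^2/b^2$. For $j\ge1$ set
$$v_j=\max\Big\{1,\frac{b\,2^{-(j-k)_+}}{k+1}\Big\},\quad B_j=\frac{B_0}{16^j},\quad\eta_j=30v_{j-1},\quad\tau_j=2\sum_{i=1}^j\eta_i .$$
Let $r$ be the least $j\ge1$ with $v_jB_j\le b$.
4. Independently for $j=1,\dots,r$: set $h_j=0$ and $M_j=0$, and draw Gaussian noise $g_j$ of variance $v_j$. If $j>k$, make layer $j$ blind with probability $e^{-b}$.
5. For $t=1,\dots,T$:
   - Receive $z_t$ and set $q_t=\phi(z_t)/R$.
   - Run Pass$(q_t)$ and, if no layer fired, Pass$(-q_t)$. Repeat this line until neither pass fires.
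   - Output $\hat y_t=(R/\theta)\langle q_t,h_1+\dots+h_r\rangle$.

**Pass$(q)$.** For $j=1,\dots,r$ in order:

- Let $u_j=\langle q,\,w+g_j-h_1-\dots-h_j\rangle-\tau_j$.
- Layer $j$ fires with probability $\sigma(u_j)$. A blind layer uses its next bit instead.
- If it fires, set $h_j\leftarrow h_j+\eta_jq$ and $M_j\leftarrow M_j+1$, and end the pass. If now $M_j>B_j$, *abort* and predict $0$ from here on.

---

Each $h_j$ is a combination of test features, so only kernel evaluations are needed. Given the coefficients of $w^*$, the number of arithmetic operations is polynomial in $n$ and $T$.

**Theorem 2** (Privacy Guarantee). *For $T\ge n$, Algorithm 1 is $(\epsilon,\delta)$-differentially private. This includes $\delta=0$.*

The proof is in Appendix A.1.

**Utility analysis of Algorithm 1**

**Theorem 3** (Error bound). *Let $T\ge n$ and $\|w^*\|\le C$. For every user, with probability at least $1-\beta$, Algorithm 1 satisfies*
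$$\mathrm{err}=O\Big(CR\min\Big\{1,\frac{J\sqrt{\Gamma\Lambda}}{N}\Big\}\Big).$$
*In particular,*
$$\mathrm{err}=O\Big(R\sqrt{\frac{CLR\ln(T/\beta)}{n\epsilon\lambda}}\Big)\ \text{ if }\delta=0,\qquad \mathrm{err}=O\Big(\frac{LR^2J\sqrt{\ln(T/\beta)\ln(1/\delta)}}{n\epsilon\lambda}\Big)\ \text{ if }\delta>0.$$

The proof is in Appendix A.2. Both theorems use only the norm and the sensitivity of $w^*$, so they apply equally to kernel means and other Hilbert-space statistics. By Lipschitz continuity, the excess loss on each test point is at most $L\cdot\mathrm{err}$.

When $\delta>0$, we can drop both the norm bound and the condition $T\ge n$.

**Theorem 4** (Error bound without a norm bound). *For $\delta>0$ and every $T\ge2$, a variant of Algorithm 1 is $(\epsilon,\delta)$-differentially private. For every dataset and user, with probability at least $1-\beta$, it satisfies*
$$\mathrm{err}=O\Big(\frac{\Delta R}{\epsilon}\,\ln T\,\sqrt{\ln(T/\beta)\ln(1/\delta)}\Big).$$

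The proof is in Appendix A.3.

## 6. Lower Bound

We now show that Theorem 3 leaves little room for improvement, even for the linear kernel and with unlimited computation.

**Main Idea:** The user first makes the learner estimate the mean of the data. It then moves to a much smaller random subspace that contains what remains unexplained. In that subspace the residual is large per coordinate, so the learner must estimate it again. This can be repeated $\Theta(J)$ times, and the evidence about each record accumulates.

**Theorem 5** (Lower bound). *There are absolute constants $c,N_0>0$ with the following property. Let $N\ge N_0$, $\delta\le n^{-2}$ and $T\ge n^3$, and take $\beta=1/2$ in (2). For a suitable $d$, consider the linear kernel on the ball of radius $R$ in $\mathbb R^d$, with loss $\ell(a;y)=-Lya$ and $y\in\{\pm1\}$. For every $(\epsilon,\delta)$-differentially private learner, there are a dataset with $\|w^*\|\le C$ and a user such that, with probability greater than $1/2$,*
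$$\mathrm{err}\ge c\,CR\min\Big\{1,\frac{\sqrt{J\Gamma\Lambda}}{N}\Big\}.$$

The proof is in Appendix B. If $CR\le1$, the theorem also holds for the hinge loss $L(1-ya)_+$, which has the same minimizer on the datasets used there. Combining Theorems 3 and 5 gives the following.

**Corollary 6** (Optimal rates). *Under the conditions of Theorem 5, the smallest error achievable with probability $1/2$ under pure $\epsilon$-differential privacy, in the worst case over kernels and losses, is*
$$\Theta\Big(\min\Big\{CR,\ R\sqrt{\frac{CLR\ln T}{n\epsilon\lambda}}\Big\}\Big).$$
*For every $\delta\le n^{-2}$, Algorithm 1 is within a factor $O(\sqrt J)$ of optimal.*

For example, take $\epsilon=1$, $C=LR/\lambda$, $\delta=n^{-2}$ and $T=n^3$. Fixed test points can be answered with error $O(CR\log n/n)$, whereas adaptive ones force error $\Omega(CR\log^{3/2}n/n)$.

## A. Interactive Model

If $D\le b$, the algorithm ignores the data and has error at most $CR=CR\min\{1,b/D\}$, which proves Theorems 2 and 3 in that case. Assume from now on that $D>b$.

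Then $N^2>1600\,b\Lambda$. Since $\Lambda=N$ or $1\le\ln(1/\delta)=\Lambda<N$, this gives $N\ge\Lambda\ge1$. Hence $\epsilon\ge2/T$ and $B_0\le N^2\le2T^2$. The sequence $v_j$ is nonincreasing, so the choice of $r$ gives
$$B_{j-1}>b/v_{j-1}\ge1\qquad(1\le j\le r). \tag{3}$$
It follows that $16^{r-1}<2T^2$, and so $r\le\min\{T,b\}$.

There are at most $B_0/15+1$ firings in any run. Each repetition in Step 5 uses at most two passes and ends in a firing or a prediction. The number of passes is therefore at most $2(T+B_0/15+1)\le S$.

By conditioning on its coins, we may take the user to be deterministic. Call the sequence $o$ of all test outcomes the *transcript*. It determines the test points, the corrections and the predictions, with no further reference to the data. There are finitely many transcripts, so all possible queries lie in one finite-dimensional subspace. We work in that subspace.

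### A.1. Privacy Guarantee

We use the Gaussian mechanism in the following standard form (see Hall et al., 2013).

**Lemma 7.** *Let $g_1,\dots,g_l$ be independent Gaussian noises of variances $v_1,\dots,v_l$ on a separable Hilbert space. Let $0<\epsilon'\le1$ and $t\ge1$, and suppose that $\mu^2:=\sum_j\|w-w'\|^2/v_j\le\epsilon'^2/(8t)$. Then every measurable $F$ with values in $[0,1]$ satisfies*
$$\mathbb E F(w+g_1,\dots,w+g_l)\le e^{\epsilon'}\,\mathbb E F(w'+g_1,\dots,w'+g_l)+e^{-t}.$$

Indeed, by the Cameron–Martin formula the log likelihood ratio has law $\mathcal N(\mu^2/2,\mu^2)$. As $\mu^2\le\epsilon'$, it exceeds $\epsilon'$ with probability at most $e^{-\epsilon'^2/(8\mu^2)}$.

*Proof of Theorem 2.* Let $w,w'$ come from neighboring datasets. Then $\|w-w'\|\le\theta\Delta=\epsilon D/N$, so
$$\mu_j^2:=\frac{\|w-w'\|^2}{v_j}\le\frac{\epsilon^2\,2^{(j-k)_+}}{1600(k+1)\Lambda}. \tag{4}$$

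Fix a transcript $o$. Let $F_{j,o}(y)$ be the probability that a non-blind layer $j$ holding the copy $y$ gives the outcomes in $o$ on the tests prescribed by $o$. This function does not depend on the data. Let $U_j(o)$ be the corresponding probability for a blind layer. The layers are independent, so $\Pr_w[o]=\prod_{j\le r}P_j(o;w)$, where
$$P_j(o;w)=\begin{cases}\mathbb E F_{j,o}(w+g_j),&j\le k,\\ (1-e^{-b})\,\mathbb E F_{j,o}(w+g_j)+e^{-b}U_j(o),&j>k.\end{cases}$$

**Layers above $k$.** Suppose $r>k$. We first check that $bB_k\le\Lambda$. If $k=0$, then $bB_0=N/1600\le\Lambda$. If $k>0$, then $16^k\ge e^J$ gives $bB_k\le(\Lambda+\Gamma)/1600$. Also $\Gamma<bB_k$ by (3), and the claim follows.

Let $j=k+i\le r$ with $i\ge1$, and put $\epsilon_j=2^{-i-1}\epsilon$. By (4), and because $B_j>1/16$,
$$\frac{\epsilon_j^2}{8\mu_j^2}\ge50\cdot8^{-i}\Lambda\ge50\,bB_j\ge b(B_j+3).$$
The outcomes of layer $j$ in $o$ form a prefix of some string in $\mathcal R_j$. Hence
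$$U_j(o)\ge(S+1)^{-(B_j+1)}\ge e^{-b(B_j+1)}.$$
Moreover $\epsilon_j\ge2^{-r}/T\ge T^{-5}\ge e^{-b}$. Lemma 7 now gives
$$\mathbb E F_{j,o}(w+g_j)\le e^{\epsilon_j}\,\mathbb E F_{j,o}(w'+g_j)+\epsilon_je^{-b}U_j(o).$$
Since $1+\epsilon_j\le e^{\epsilon_j}$, we get $P_j(o;w)\le e^{\epsilon_j}P_j(o;w')$. The $\epsilon_j$ sum to at most $\epsilon/2$. If $k=0$, this proves pure privacy.

**Layers up to $k$.** If $k>0$, then $\Lambda=\ln(1/\delta)$. Consider the hybrid run in which layers $j\le k$ use $w$ and the others use $w'$. By the previous step, $\Pr_w[\mathcal O]\le e^{\epsilon/2}\Pr_{\rm hyb}[\mathcal O]$ for every set $\mathcal O$ of transcripts.

By (4), $\sum_{j\le k}\mu_j^2\le\epsilon^2/(1600\Lambda)$. Lemma 7 with $\epsilon'=\epsilon/2$ and $t=50\Lambda$ then yields
$$\Pr_w[\mathcal O]\le e^{\epsilon/2}\big(e^{\epsilon/2}\Pr_{w'}[\mathcal O]+e^{-50\Lambda}\big)\le e^\epsilon\Pr_{w'}[\mathcal O]+\delta.\qquad\square$$

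### A.2. Utility Guarantee

We need one fact about strongly log-concave measures.

**Theorem 8** (Bakry–Émery and Herbst; Bakry et al., 2014, Chapter 5). *Let $\nu$ be a probability measure on $\mathbb R^d$ with smooth density $e^{-V}$, where $\nabla^2V\succeq I/v$. Then $\mathbb E_\nu e^{s\psi}\le\exp(s\,\mathbb E_\nu\psi+s^2v/2)$ for every $1$-Lipschitz $\psi$ and every real $s$.*

The next lemma bounds what logistic tests reveal about the noise. The total number of tests does not appear in it.

**Lemma 9.** *Let $g\sim\mathcal N(0,vI)$. A procedure runs a bounded number of tests, each returning $1$ with probability $\sigma(\langle q,g\rangle+c)$. The vector $q$, with $\|q\|\le1$, the number $c$ and the decision to stop are determined by the earlier outcomes. Let $M$ be the number of ones, and let $f$ be any vector determined by all the outcomes. Then*
$$\mathbb E\exp\big(\langle g,f\rangle-v\|f\|^2-(v+\ln2)M\big)\le1 .$$

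*Proof.* For a node $o$ of the outcome tree, let $Q_o(g)$ be the probability of reaching it given $g$, and put $A_o=(\mathbb E\,Q_o(g)^2)^{1/2}$. Both $\sigma$ and $1-\sigma$ are log-concave, so $Q_o$ is log-concave. Theorem 8 therefore applies to the measure $\nu$ with density $Q_o^2/A_o^2$ relative to $\mathcal N(0,vI)$.

Let $p(g)$ be the probability that the test at $o$ returns $1$, and let $\bar p=\mathbb E_\nu p$. The function $\ln p$ is $1$-Lipschitz. Theorem 8 with $s=2$ and Jensen's inequality give $\mathbb E_\nu p^2\le e^{2v}\bar p^2$. Also $\mathbb E_\nu(1-p)^2\le1-\bar p$. Thus the children of $o$ satisfy
$$A_{o1}\le e^v\bar pA_o,\qquad A_{o0}\le(1-\bar p/2)A_o,$$
and so $A_{o0}+(2e^v)^{-1}A_{o1}\le A_o$. Induction over the tree gives
$$\sum_{o\text{ a leaf}}(2e^v)^{-M(o)}A_o\le1 .$$
At each leaf, Cauchy–Schwarz gives $\mathbb E\big[Q_o(g)\,e^{\langle g,f(o)\rangle-v\|f(o)\|^2}\big]\le A_o$. Multiply by $(2e^v)^{-M(o)}$ and sum over the leaves. $\square$

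*Proof of Theorem 3.* Condition on no layer being blind, which fails with probability at most $re^{-b}$. Unless we are describing a single pass, $h_j$ and $M_j$ denote the values at the end of the run, aborted or not. We use three events.

**(a)** *No test fires with $u_j<-b$, and no test stays silent with $u_j>b$.* This fails with probability at most $rSe^{-b}$.

**(b)** *For every $j\ge2$,*
$$\sum_{\text{firings of layer }j}(u_j-u_{j-1})\ge-(M_j+M_{j-1}+b).$$
Given the noises and the past, let $\pi_j$ be the probability that the current pass ends with a firing of layer $j$. Then
$$\pi_j=\pi_{j-1}\frac{1-\sigma(u_{j-1})}{\sigma(u_{j-1})}\,\sigma(u_j)\le\pi_{j-1}e^{u_j-u_{j-1}}.$$
Assign to the pass the factor $\frac12e^{u_{j-1}-u_j}$ if layer $j$ fires, $\frac12$ if layer $j-1$ fires, and $1$ otherwise. Its conditional mean is at most $1$, so the product over all passes has mean at most $1$. By Markov's inequality, (b) fails with probability at most $e^{-b}$ for each $j$.

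**(c)** *For every $j$, and for $h=h_j$ and (if $j<r$) $h=-h_{j+1}$,*
$$\langle g_j,h\rangle\le\tfrac14\|h\|^2+8v_j^2M_j+4v_jb .$$
*Moreover, $|\langle g_r,q_t\rangle|\le v_r+2v_rM_r+b$ for every $t$.*

To see this, fix all randomness except $g_j$ and the coins of layer $j$. The tests of layer $j$ then form a procedure as in Lemma 9, and their outcomes determine the transcript. Since $v_j\ge1$, any transcript-determined $f$ satisfies $\langle g_j,f\rangle\le v_j\|f\|^2+2v_jM_j+b$ except with probability $e^{-b}$. Apply this with $f=h/(4v_j)$, and with $f=\pm q_t$ for $j=r$.

The total failure probability is at most
$$(rS+4r+2T)e^{-b}\le(2T^3+6T)e^{-b}\le(T^5-1)e^{-b}\le\beta-e^{-b}. \tag{5}$$
Assume now that (a)–(c) hold.

**The algorithm does not abort.** Put $a_1=w+g_1$ and $a_j=g_j-g_{j-1}$ for $j\ge2$, and set $u_0=0$. During a pass,
$$u_j-u_{j-1}=\langle q,a_j-h_j\rangle-2\eta_j .$$
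A firing of layer $j$ therefore changes $\Phi_j=\langle a_j,h_j\rangle-\frac12\|h_j\|^2$ by
$$\eta_j\langle q,a_j-h_j\rangle-\tfrac12\eta_j^2\|q\|^2\ \ge\ \eta_j(u_j-u_{j-1})+\tfrac32\eta_j^2. \tag{6}$$

For $j=1$, sum (6) and use (a) to get $\Phi_1\ge1320\,b^2M_1$. On the other hand,
$$\langle w,h_1\rangle\le D\|h_1\|\le D^2+\tfrac14\|h_1\|^2, \tag{7}$$
so (c) gives $\Phi_1\le D^2+8b^2M_1+4b^2$. Thus $1312M_1\le B_0+4\le5B_0$, and $M_1\le B_1$.

For $j\ge2$, write $v=v_{j-1}\ge v_j$. Sum (6), and use (b) for a lower bound and (c) for an upper bound:
$$1350v^2M_j-30v(M_j+M_{j-1}+b)\le\Phi_j\le8v^2(M_j+M_{j-1})+8vb .$$
Since $v\ge1$, this implies $1312M_j\le38(M_{j-1}+b/v)$. By induction and (3), the right side is at most $76B_{j-1}$. Hence $M_j\le B_{j-1}/16=B_j$ for all $j$, and there is no abort.

**The predictions are accurate.** When $\hat y_t$ is output, layer $r$ has just stayed silent on both $q_t$ and $-q_t$, with the same current value $h$ of $h_1+\dots+h_r$. By (a),
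$$|\langle q_t,w+g_r-h\rangle|\le\tau_r+b.$$
Since $v_rM_r\le v_rB_r\le b$, (c) gives $|\langle q_t,g_r\rangle|\le4b$. Finally, $\sum_{j\ge1}2^{-(j-k)_+}=k+1$, so
$$\tau_r=60\sum_{j=0}^{r-1}v_j\le60(2b+r)\le180b.$$
Thus $|\langle q_t,w-h\rangle|\le185b$, and
$$\mathrm{err}\le185\,CR\,\frac bD=7400\,(k+1)\,CR\,\frac{\sqrt{b\Lambda}}N .$$
The theorem follows because $b<D$, $b=5\Gamma$ and $k+1\le3J$. $\square$

### A.3. Removing the Norm Bound

*Proof of Theorem 4.* Replace the parameters of Step 1 by
$$b=5\Gamma,\quad k=\lceil\ln T\rceil,\quad D=2b\sqrt T,\quad\theta=\frac{\epsilon}{40(k+1)\Delta}\sqrt{\frac b{\ln(1/\delta)}},\quad w=\theta w^*.$$
Then $B_0=4T\le\min\{2T^2,16^k\}$. So $r\le k$, no layer is blind, and every layer has variance $v=b/(k+1)\ge1$.

Draw one more independent noise $g_0$ of variance $v$. Subtract $\langle q,w+g_0\rangle$ from each of $u_1,\dots,u_r$. When predicting, add $\langle q_t,w+g_0\rangle$, rounded to the nearest integer, before multiplying by $R/\theta$. Because of the rounding, a deterministic user has countably many possible queries, and they span a separable space.

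The data enter only through $w+g_0,\dots,w+g_r$. For these copies, $\mu^2\le\epsilon^2/(1600\ln(1/\delta))$. Lemma 7 gives privacy.

For utility, condition on $g_0$. The cascade is then Algorithm 1 with $-g_0$ in place of $w$, and it again has finitely many transcripts. The proof of Theorem 3 used the norm of $w$ only in (7), and $h_1$ lies in the span of $q_1,\dots,q_T$. It therefore suffices that the projection of $g_0$ onto this span has norm at most $D$.

Each $q_t$ depends on $g_0$ only through its values on earlier queries. So the successive Gram–Schmidt coordinates of $g_0$ are independent $\mathcal N(0,v)$ variables, and the squared norm of the projection is stochastically dominated by $v\chi^2_T$. We have $\Pr[\chi_T^2>2T+3b]\le e^{-b}$ (Laurent & Massart, 2000), and $v(2T+3b)\le D^2$. Together with (5), this gives $\mathrm{err}\le(185b+1)R/\theta$ with probability at least $1-\beta$. $\square$

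## B. Lower Bound

Symbols not defined in Sections 3 and 4 are local to this appendix. Taking $N_0$ large makes $n$, $T$ and $\Lambda$ as large as we need.

### B.1. The Dataset and the User

Set
$$\kappa=\Big\lfloor\frac\Lambda{4\epsilon}\Big\rfloor,\quad m=\Big\lfloor\frac N\Lambda\Big\rfloor,\quad s=\Big\lfloor\frac{\ln T}8\Big\rfloor,\quad X=\max\Big\{1,\frac{m^2\Lambda}{\Lambda+s}\Big\},\quad r=1+\Big\lfloor\frac{\log_{10}X}8\Big\rfloor .$$
Then $r=\Theta(J)$, $m\kappa\le n$, and
$$10^{4(r-1)}\le\sqrt X\le m. \tag{8}$$
Also $m\le e^\Lambda$, because either $\Lambda=N$ and $m=1$, or $\Lambda\ge2\ln n$.

Let $d_r$ be the least multiple of $s$ that is at least $100m+2400m^2\Lambda/(r\,256^{r-1})$. Put $d_j=256^{r-j}d_r$, $d=d_1$ and $\rho_j=16^{1-j}$, so that $\rho_j^2=d_j/d$ for $j\le r$.

By (8), $r\,256^{r-1}\le\sqrt X$. Hence $256^{r-1}m\le m^2/r$ and $256^{r-1}s\le s+m^2\Lambda/r$, which give
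$$2400\,m^2\Lambda/r\le d\le s+2501\,m^2\Lambda/r. \tag{9}$$

**The dataset.** Draw a uniformly random orthonormal frame $e_0,\dots,e_m$ in $\mathbb R^d$, and set $x_i=(e_0+e_i)/\sqrt2$ for $1\le i\le m$. The dataset $\mathcal G$ holds $\kappa$ copies of each $(Rx_i,1)$, padded with records $(0,1)$. Writing $\bar x$ for the mean of the $x_i$,
$$w^*=A\bar x,\qquad A=\Delta\kappa m/2\in[C/32,\,C/8].$$
Let $\mathcal G_{-i}$ be $\mathcal G$ with the copies of the $i$-th record replaced by $(0,1)$.

**The user.** The user knows $x_1,\dots,x_m$ and works in $r$ phases. It starts from $V_1=\mathbb R^d$ and $x_i^{(1)}=x_i$. Phase $j$ has three steps.

1. Split $V_j$ into $d_j/s$ orthogonal blocks of dimension $s$. In each block take a $\frac12$-net of the unit sphere with at most $5^s$ points. These choices depend on $V_j$ alone. Submit $Rq$ for every net point $q$, and divide the predictions by $RA$. In each block choose a vector whose inner products fit these values best in maximum norm. Let $\hat x_j\in V_j$ be the sum of these vectors.
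2. Set $a_j=\hat x_j+\xi_j$, where $\xi_j$ is uniform on the sphere of radius $\rho_{j+1}$ in $V_j$.
3. If $j<r$, let $x_i^{(j+1)}$ be the projection of $x_i^{(j)}$ onto $a_j^\perp$. Choose $V_{j+1}$ uniformly among the $d_{j+1}$-dimensional subspaces of $V_j\cap a_j^\perp$ that contain all the $x_i^{(j+1)}$.

By (9), $d=O(T^{2/3})$. The number of queries is thus at most $2d\,5^s\le2d\,T^{0.21}\le T$.

Note that $x_i^{(j)}$ is the projection of $x_i$ onto $V_j$. Almost surely $a_j$ lies outside $E_j=\mathrm{span}\{x_i^{(j)}:i\le m\}$, so these vectors remain linearly independent. Let $p_1^{(j)},\dots,p_m^{(j)}\in E_j$ be their dual basis, so that $\langle p_i^{(j)},x_l^{(j)}\rangle=\mathbf 1\{i=l\}$.

With $\zeta=d/(288m)$, define the *score* of record $i$ by
$$Z_i=\sum_{j=1}^r\Big(\zeta\langle a_j,p_i^{(j)}\rangle-\frac{\zeta^2\|a_j\|^2\|p_i^{(j)}\|^2}{d_j}\Big).$$
Finally, put $\alpha=\sqrt{s/d}/256$.

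### B.2. Accuracy Forces a Large Score

**Lemma 10.** *On $\mathcal G$, $\ \Pr[\mathrm{err}\le RA\alpha\text{ and }\max_iZ_i\le2\Lambda]\le0.03$.*

*Proof.* By Markov's inequality, the projection of $\xi_j$ onto $E_j$ has squared norm above $\frac7{16}\rho_{j+1}^2$ with probability at most $16m/(7d_j)$. These probabilities sum to less than $0.03$. Suppose that none of these events occurs and that $\mathrm{err}\le RA\alpha$. We show that some score exceeds $2\Lambda$.

In each block, the fitted and true vectors agree to within $2\alpha$ on the net, so they are within distance $4\alpha$. Writing $\bar x^{(j)}$ for the mean of the $x_i^{(j)}$, we get
$$\|\hat x_j-\bar x^{(j)}\|\le4\alpha\sqrt{d_j/s}=\rho_{j+1}/4.$$
Let $a_j'$ be the component of $a_j$ orthogonal to $E_j$. Then
$$\|a_j-\bar x^{(j)}\|\le\rho_j/8,\qquad\|a_j'\|\ge\tfrac34\rho_{j+1}-\tfrac14\rho_{j+1}=\rho_j/32. \tag{10}$$

The dual basis evolves by
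$$p_i^{(j+1)}=p_i^{(j)}-\langle a_j,p_i^{(j)}\rangle\,a_j'/\|a_j'\|^2. \tag{11}$$
Indeed, the right side lies in $(E_j+\mathbb Ra_j)\cap a_j^\perp=E_{j+1}$. Its inner product with $x_l^{(j+1)}$ equals its inner product with $x_l^{(j)}$, which is $\mathbf 1\{i=l\}$.

Let $P_j$ be the matrix with columns $p_i^{(j)}$, and let $\nu_j=\sum_ip_i^{(j)}$. We claim that
$$\|\bar x^{(j)}\|\le2\rho_j,\qquad\|\nu_j\|\le4/\rho_j,$$
$$\|P_j\|_{\rm op}\le\sqrt2\cdot97^{j-1},\qquad\|P_j\|_F\le\sqrt{2m}+\sqrt2\,(97^{j-1}-1).$$
For $j=1$ these hold because the Gram matrix of the $x_i$ is $(I+\mathbf 1\mathbf 1^\top)/2$, and $P_1^\top P_1$ is its inverse.

Assume the claim for $j$. Since $\langle\bar x^{(j)},\nu_j\rangle=1$, (10) gives
$$\|a_j\|\le3\rho_j,\qquad\tfrac12\le\langle a_j,\nu_j\rangle\le\tfrac32. \tag{12}$$
Now $\|\bar x^{(j+1)}\|\le\|\bar x^{(j)}-a_j\|\le2\rho_{j+1}$. By (11), $\|\nu_{j+1}\|\le52/\rho_j\le4/\rho_{j+1}$. Also by (11), $P_{j+1}-P_j$ has rank at most one and norm at most $96\|P_j\|_{\rm op}$. This proves the claim for $j+1$.

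By (8), $97^{r-1}\le\sqrt m$, so $\|P_j\|_F^2\le8m$ for all $j\le r$. Using (12) and then (9),
$$\sum_iZ_i\ge r\Big(\frac\zeta2-\frac{72m\zeta^2}d\Big)=\frac{rd}{1152m}>2m\Lambda.\qquad\square$$

### B.3. Privacy Forbids a Large Score

**Lemma 11.** *Run the same user against the learner on $\mathcal G_{-i}$. Over all the randomness, including the frame, $\Pr[Z_i>2\Lambda]\le e^{-2\Lambda}$.*

*Proof.* Let $W_j=\mathrm{span}\{x_l^{(j)}:l\ne i\}$, and let $U_j$ be its orthogonal complement in $V_j$. Write $p_j=p_i^{(j)}$ and $\omega_j=p_j/\|p_j\|\in U_j$.

Let $\mathcal F_j$ be generated by the $x_l$ with $l\ne i$, the learner's coins, the spaces $V_1,\dots,V_j$, and the pairs $(a_l,\langle a_l,p_l\rangle)$ for $l<j$. Both $W_j$ and $U_j$ are $\mathcal F_j$-measurable. We show by induction that *$\|p_j\|$ is $\mathcal F_j$-measurable and, given $\mathcal F_j$, $\omega_j$ is uniform on the unit sphere of $U_j$.*

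For $j=1$, the Gram matrix is fixed, so $\|p_1\|$ is a constant. The conditional law of $x_i$ is invariant under rotations that fix $W_1$, so $\omega_1$ is uniform.

Assume the statement for $j$. The dataset does not contain $x_i$, and the queries so far are functions of $V_1,\dots,V_j$. Hence $\hat x_j$ is $\mathcal F_j$-measurable, and $\omega_j$ remains uniform after we also condition on $a_j$.

Let $e$ be the normalized projection of $a_j$ onto $U_j$, and let $U'=U_j\cap e^\perp$. Write
$$\omega_j=te+\sqrt{1-t^2}\,\omega'.$$
Then $\omega'$ is uniform on the unit sphere of $U'$ and independent of $t$. Revealing $\langle a_j,p_j\rangle$ reveals exactly $t$.

By (11), $p_{j+1}$ lies in $W_j+\mathbb Re+\mathbb R\omega'$ and is orthogonal to both $W_j$ and $a_j$. It is therefore a multiple of $\omega'$. The projection of $x_i^{(j)}$ onto $U_j$ is $\omega_j/\|p_j\|$, and $\langle p_{j+1},x_i^{(j)}\rangle=1$. Thus
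$$p_{j+1}=\|p_j\|\,\omega'/\sqrt{1-t^2}.$$
So $\omega_{j+1}=\omega'$, and $\|p_{j+1}\|$ is $\mathcal F_{j+1}$-measurable.

It remains to reveal $V_{j+1}$. We have $V_j\cap a_j^\perp=W_{j+1}\oplus U'$ and $E_{j+1}=W_{j+1}\oplus\mathbb R\omega'$, and $W_{j+1}$ is already known. Hence $U_{j+1}$ is a uniformly random subspace of $U'$, of fixed dimension, that contains $\omega'$. By rotation invariance, the pair $(\omega',U_{j+1})$ has the same law as a uniform subspace together with a uniform unit vector in it. This completes the induction.

A uniform unit vector $\omega$ in dimension $l$ satisfies $\mathbb E e^{\langle x,\omega\rangle}\le e^{\|x\|^2/(2l)}$. Here $\dim U_j=d_j-m+1\ge d_j/2$. So the exponential of the $j$-th summand of $Z_i$ has conditional mean at most $1$ given $\mathcal F_j$ and $a_j$. The earlier summands are $\mathcal F_j$-measurable, so $\mathbb E e^{Z_i}\le1$. Markov's inequality finishes the proof. $\square$

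*Proof of Theorem 5.* For a fixed frame, the user is a fixed strategy and $Z_i$ is a function of its view. The datasets $\mathcal G$ and $\mathcal G_{-i}$ differ in $\kappa$ records. Apply Definition 1 $\kappa$ times, average over the frame, and use Lemma 11:
$$\Pr_{\mathcal G}[Z_i>2\Lambda]\le e^{\kappa\epsilon}\big(e^{-2\Lambda}+\kappa\delta\big).$$
We have $\kappa\epsilon\le\Lambda/4$, $m\le e^\Lambda$, $m\kappa\le n$ and $\delta\le\min\{e^{-\Lambda},n^{-2}\}$. A union bound therefore gives
$$\Pr_{\mathcal G}\big[\max_iZ_i>2\Lambda\big]\le e^{-3\Lambda/4}+n\delta^{3/4}\le0.1 .$$
By Lemma 10, $\Pr_{\mathcal G}[\mathrm{err}\le RA\alpha]\le0.13$. The same bound holds for some fixed frame, which specifies a dataset and a user.

Finally, (9) and $m\le N/\Lambda$ give
$$RA\alpha\ge\frac{CR}{32\cdot256}\sqrt{\frac{s}{s+2501\,N^2/(r\Lambda)}}=\Omega\Big(CR\min\Big\{1,\frac{\sqrt{rs\Lambda}}N\Big\}\Big).$$
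Since $r=\Theta(J)$ and $s=\Theta(\Gamma)$, the theorem follows. $\square$
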